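# Bottom Values of LimSupAvg-Automata and Nondeterministic Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the common value functions, the supremum of the values of a quantitative automaton is rational. Safety closures and safety-liveness decompositions of automata rest on this fact. We study the infimum, or *bottom value*, for nondeterministic automata with the value function $\mathsf{LimSupAvg}$. For integer weights, these numbers are exactly the finite joint spectral radii of integer max-plus matrices. They were known to be computable, and it was open whether they are always rational.

First, we prove that every bottom value can be approximated to $k$ bits in nondeterministic space $O(k)$. Second, we prove that every real that can be so approximated within time $O(2^{ck})$, for some $c<1$, is the bottom value of an automaton with integer weights. This includes all real algebraic numbers, $e$, and $\pi$. The two bounds meet when the base of the expansion is free: a set $X$ of positive integers is context-sensitive in unary iff $\sum_{n\in X}b^{-n}$ is a bottom value for some integer $b\geq3$.

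As a consequence, the co-safety closure of a $\mathsf{LimSupAvg}$-automaton need not be expressible by an automaton with a common value function, a decomposition into such a co-safe automaton and a co-live property need not exist, and co-liveness is undecidable.

## 1. Introduction

**Top values and safety.** A quantitative automaton maps an infinite word to the best value of a run on it [CDH10]. After a finite prefix, an observer can bound the final value from above by the supremum over all continuations, and from below by the infimum. The limits of these bounds are the *safety closure* and the *co-safety closure* of the automaton.

Boker, Henzinger, Mazzocchi, and Saraç [BHMS25] developed the theory of the upper bounds. For seven common value functions, the supremum is rational and attained on a lasso word. From this they construct safety closures and safety-liveness decompositions in polynomial time. For abstract properties, the theory of the lower bounds follows by duality. For nondeterministic automata it does not, and they left it open.

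**Bottom values and co-safety.** Before constructing a co-safety closure, one must know which numbers it takes as values. We ask this for the value function $\mathsf{LimSupAvg}$. The bottom value
$$\bot_{\mathcal A}=\inf_{w}\ \sup_{\text{runs on }w}\ \limsup_{m\to\infty}\frac{\text{weight of the first $m$ transitions}}{m}$$
is the largest threshold at which $\mathcal A$ is universal. After negating the weights, it is also the negated value of a blind mean-payoff game with limit-inferior payoff [DDGRT10]. In max-plus algebra, the same numbers appear as joint spectral radii, the least growth rates of products from a finite set of matrices. Daviaud, Guillon, and Merlet [DGM17] asked whether these radii are always rational, or else admit a computability-theoretic characterization.

**Example.** We will obtain a finite automaton with integer weights whose bottom value is $\pi$. No lasso word attains this value, because lasso words have rational values. Now let the first input letter choose between this automaton and the constant $0$. The co-safety closure of the result takes the two values $0$ and $\pi$, so no automaton with a common value function expresses it.

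**Contributions and overview.** A real is *approximable* within given resources if a nondeterministic Turing machine computes it up to $2^{-k}$ within those resources (Section 2). All automata in the following three statements are nondeterministic $\mathsf{LimSupAvg}$-automata with rational weights.

1. Every bottom value is approximable in space $O(k)$ (Theorem 5.2).
2. Every real approximable simultaneously in space $O(k)$ and time $O(2^{ck})$, for some $c<1$, is the bottom value of an automaton with integer weights (Theorem 6.6). This covers every real approximable in space $o(k)$, every real algebraic number, $e$, and $\pi$.
3. A set $X$ of positive integers is context-sensitive in unary iff $\sum_{n\in X}b^{-n}$ is a bottom value for some integer $b\ge3$, iff it is one for all sufficiently large $b$ (Theorem 6.8).

The same statements hold for the finite joint spectral radii of integer max-plus matrices (Section 3). We do not know whether the time bound in the second statement can be removed.

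The first statement rests on a scaling lemma (Section 4), by which lassos of length polynomial in $1/\varepsilon$ come within $\varepsilon$ of the bottom value of a fixed automaton. For the second, we let the automaton check a computation of the digits of a real. An automaton can punish an error only in proportion to its size. We therefore write the computation at a scale where corrupting the $k$th digit costs more than all the remaining digits are worth.

Section 7 draws the consequences for co-safety and co-liveness. Table 1 compares the two sides.

| | Top value, safety, liveness [BHMS25] | Bottom value, co-safety, co-liveness |
|---|---|---|
| Extremal value | rational | possibly transcendental; approximable in space $O(k)$ |
| Closure as an automaton | constructible in PTime | need not exist |
| Decomposition into automata | constructible in PTime | need not exist |
| (Co-)liveness check | PSpace-complete | undecidable |

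*Table 1. Nondeterministic $\mathsf{LimSupAvg}$-automata. The right column is proved in this paper.*

**Related work.** The closest work is [DGM17]. It proves that comparing the joint spectral radius with $0$ is undecidable, that the radius is a computable real, and that it is rational when all matrix entries are finite. Computability is derived from the approximation theorem of Colcombet and Daviaud [CD13], with an exponential space bound. The idea of comparing matrices normalized by word length along a factorization forest is due to [CD13]. Our scaling lemma follows that approach and adds a sampling argument to bound the length of the witnesses.

Checking counter machines by nondeterministic weighted runs is a standard route to undecidability [DDGRT10, ABK11, DGM17]. Those simulations control the sign of the optimum, whereas we need its exact value. Irrational numbers are known to arise as *expected* values of nondeterministic automata on random words [MO20], which is a different quantity. The model for describing a family of optimal values by computational resources is the theorem of Hochman and Meyerovitch on entropies of multidimensional shifts [HM10].

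## 2. Quantitative Automata

An *automaton* $\mathcal A$ has a finite alphabet $\Sigma$, a finite set $Q$ of states, an initial state $\iota$, and finitely many transitions, each carrying a letter and a rational weight. Every state has an outgoing transition on every letter. We write $W$ for the largest absolute value of a weight.

In a *$\mathsf{LimSupAvg}$-automaton*, a run with weights $x_0x_1\ldots$ has the value $\limsup_m\frac1m\sum_{i<m}x_i$. The value $\mathcal A(w)$ of $w\in\Sigma^\omega$ is the supremum of the values of the runs on $w$. We call an automaton *standard* if its value function is one of $\mathsf{Inf}$, $\mathsf{Sup}$, $\mathsf{LimInf}$, $\mathsf{LimSup}$, $\mathsf{LimInfAvg}$, $\mathsf{LimSupAvg}$, or $\mathsf{DSum}$ with a rational discount factor.

**Proposition 2.1** ([BHMS25, Prop. 6.2], after [CDH10]). *For every standard automaton $\mathcal B$, the top value $\sup_w\mathcal B(w)$ is rational.*

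In particular, a standard automaton has a rational value on every lasso word $uv^\omega$. That value is the top value of its product with the lasso, read over a one-letter alphabet.

**Co-safety and co-liveness.** For a property $\varPhi:\Sigma^\omega\to\mathbb R\cup\{\pm\infty\}$ and $u\in\Sigma^*$, let
$$\bot_\varPhi(u)=\inf_{w\in\Sigma^\omega}\varPhi(uw),\qquad \mathit{CoSafetyCl}(\varPhi)(w)=\sup_{u\prec w}\bot_\varPhi(u),$$
where $\prec$ is the prefix order. The *bottom value* is $\bot_\varPhi=\inf_w\varPhi(w)$. Following [BHMS25], $\varPhi$ is *co-safe* iff it equals its co-safety closure. It is *co-live* iff $\mathit{CoSafetyCl}(\varPhi)(w)<\varPhi(w)$ whenever $\varPhi(w)>\bot_\varPhi$.

**Matrices and types.** For a finite word $u$, let $M(u)[p,q]$ be the largest weight of a path from $p$ to $q$ on $u$, or $-\infty$ if there is none. Here the weight of a path is the sum of its transition weights. The *type* of $u$ is the relation $\{(p,q)\mid M(u)[p,q]>-\infty\}$. Types multiply by composition of relations, so an idempotent type is transitive.

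A finite set $\Gamma$ of square matrices of equal size over $\mathbb Z\cup\{-\infty\}$ is a weighted graph with one letter per matrix, and $M(u)$ is then the max-plus product. Let $\|M(u)\|$ be its largest entry. As in [DGM17], the *joint spectral radius* of $\Gamma$, also called its lower spectral radius, is
$$\rho(\Gamma)=\inf_{|u|\geq1}\|M(u)\|/|u|.$$

A *max-plus automaton* is such a graph with initial and final weights in $\mathbb Z\cup\{-\infty\}$. It maps a finite word to the largest total weight of a path on it, including the initial and final weights. Its *domain* consists of the words with finite value.

**Approximable reals.** Our Turing machines are nondeterministic, with a read-only input tape, a write-only output tape, and work tapes. A machine *approximates* $x\in\mathbb R$ if, on each input $1^k$, it has an accepting computation, and every accepting computation outputs an integer $z$ with $|z-2^kx|\leq1$. The output is in binary without leading zeros. Space bounds refer to the work tapes in all computations. Time bounds refer to a shortest accepting computation.

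## 3. Bottom Values

We first express bottom values through finite words. For a nonempty set $S\subseteq Q$, let $S\cdot u$ be the set of states reachable from $S$ on $u$, and let $f_S(u)=\max_{p\in S,\,q\in Q}M(u)[p,q]$. An *$S$-loop* is a nonempty word $v$ with $S\cdot v=S$. Its powers are $S$-loops and satisfy $f_S(v^j)\leq jf_S(v)$. We define
$$\beta_S=\inf\{f_S(v)/|v| \mid v\text{ is an $S$-loop}\},$$
with $\beta_S=\infty$ when there is no $S$-loop.

**Proposition 3.1.** *Let $\mathcal A$ be a $\mathsf{LimSupAvg}$-automaton and $u\in\Sigma^*$. Then*
$$\bot_{\mathcal A}(u)=\min\{\beta_S\mid S=\{\iota\}\cdot uy\text{ for some }y\in\Sigma^*\}.$$
*Moreover, some infinite word extending $u$ has this value.*

*Proof.* Let $S=\{\iota\}\cdot uy$ with $\beta_S<\infty$. Choose $S$-loops $v_1,v_2,\ldots$ with $f_S(v_i)/|v_i|\to\beta_S$. By repeating terms, we may assume $|v_{i+1}|=o(|v_1\cdots v_i|)$. Every run on $uyv_1v_2\cdots$ is in $S$ at the start of each $v_i$, so its value is at most $\beta_S$.

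It remains to show that every word $w$ extending $u$ has value at least $\beta_S$ for one of the sets $S$ above. By Ramsey's theorem, $w=uyu_1u_2\cdots$, where the $u_i$ are nonempty and share an idempotent type $E$. After absorbing one factor into $y$, every nonempty word of type $E$ is an $S$-loop for $S=\{\iota\}\cdot uy$.

Let $v$ be such a word, and consider the graph on $S$ with edge weights $M(v)[p,q]-\beta_S|v|$. Since $f_S(v^j)\geq j\beta_S|v|$ for all $j$, this graph has arbitrarily long paths of nonnegative weight. It therefore has a cycle of nonnegative weight, and that cycle has an edge of nonnegative weight. As $E$ is transitive, we obtain $p,q\in S$ with
$$M(v)[p,q]\geq\beta_S|v|\quad\text{and}\quad(q,p)\in E.\tag{1}$$

Regroup the factors as $w=uy\,v_1c_1v_2c_2\cdots$, where all $v_i$ and $c_i$ have type $E$ and the prefix before $v_i$ has length $o(|v_i|)$. One pair $(p,q)$ satisfies (1) for infinitely many $v_i$. Some run crosses each of these $v_i$ along a best path from $p$ to $q$, and returns from $q$ to $p$ in between. Its value is at least $\beta_S$. ∎

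Next, we connect bottom values with joint spectral radii and with max-plus automata. The separator construction in the proof is a variant of [DGM17, Lem. 1].

**Proposition 3.2.** *For $x\in\mathbb R$, the following statements are equivalent.*

1. *$x=\bot_{\mathcal A}$ for a $\mathsf{LimSupAvg}$-automaton $\mathcal A$ with integer weights.*
2. *$x=\rho(\Gamma)$ for a finite set $\Gamma$ of matrices over $\mathbb Z\cup\{-\infty\}$.*
3. *$x=\inf_u F(u)/(|u|+1)$ for a max-plus automaton $F$, where $u$ ranges over its domain.*

*In (1), one can also require $\bot_{\mathcal A}(u)=x$ for all $u$. All translations are effective.*

*Proof.* (1)⇒(3). By Proposition 3.1, $x=\beta_S$ for some $S$. Let $F(v)=f_S(v)+W$ on the regular set of $S$-loops. Since $\beta_S\leq W$, all ratios $F(v)/(|v|+1)$ are at least $\beta_S$. High powers of nearly optimal loops bring them arbitrarily close to $\beta_S$.

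(3)⇒(2). Let $J\geq x$ be an integer, which we can read off the weights of $F$. Extend $F$ by $F(u)=J(|u|+1)$ on the complement of its domain, which is regular. This does not change the infimum. Add a letter $\#$, where $M(\#)[p,q]$ is the final weight of $p$ plus the initial weight of $q$. Finally, add an isolated state with a loop of weight $J$ on every letter other than $\#$.

A word $z$ without $\#$ satisfies $\|M(z)\|\geq J|z|\geq x|z|$. A word $z$ containing $\#$ is a cyclic shift of some $u_1\#\cdots u_m\#$ with no $\#$ in the $u_i$. Joining best paths of $F$ on the $u_i$ gives a closed path of weight $\sum_iF(u_i)\geq x|z|$, and a cyclic shift of this path reads $z$. Thus $\rho(\Gamma)\geq x$. Conversely, for each fixed $u$ without $\#$ we have $\|M((u\#)^j)\|\leq jF(u)+O(1)$. Thus $\rho(\Gamma)\leq x$.

(2)⇒(1). Let $M$ refer to the graph of $\Gamma$, and let $W$ bound the absolute values of its weights. Since $x$ is finite, every word labels a path, so $\|M(v)\|\geq-W|v|$. Add an initial state $\iota$ and a sink. On every letter, add transitions of weight $-W$ from $\iota$ to all states, and from all states to the sink.

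Every nonempty word leads from $\{\iota\}$ to the set $S$ of all states and is an $S$-loop. Hence $\bot_{\mathcal A}(u)=\beta_S$ for all $u$. From $f_S(v)\geq\|M(v)\|$ we get $\beta_S\geq x$. On all but two copies of $v$, a path on $v^j$ stays in $\iota$, in the original graph, or in the sink. So $f_S(v^j)\leq j\|M(v)\|+4W|v|$, and $\beta_S\leq x$. ∎

**Remark 3.3.** The choice of $\mathsf{LimSupAvg}$ matters. The run built in Proposition 3.1 has a good average only at selected positions, which does not suffice for $\mathsf{LimInfAvg}$. We make no claim about the bottom values of $\mathsf{LimInfAvg}$-automata.

## 4. Subroutine: Scaling Down a Word

To approximate $\beta_S$, we need nearly optimal loops that are short. We obtain them by shrinking long ones.

**Definition 4.1 (Copy).** Let $\theta\in(0,1]$ and $\Delta\geq0$. A nonempty word $v$ is a *$(\theta,\Delta)$-copy* of a nonempty word $u$ if they have the same type and, for all pairs $(p,q)$ in this type,
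$$\big||v|-\theta|u|\big|\leq\Delta\qquad\text{and}\qquad M(v)[p,q]\leq\theta M(u)[p,q]+\Delta.$$

If $v_i$ is a $(\theta,\Delta_i)$-copy of $u_i$ for $i=1,2$, then $v_1v_2$ is a $(\theta,\Delta_1+\Delta_2)$-copy of $u_1u_2$. To see this, split a best path on $v_1v_2$ at the boundary. For products with many factors, we use the factorization forest theorem.

**Theorem 4.2** ([Sim90], with the bound of [Kuf08]). *Consider a morphism from $\Sigma^*$ to a finite monoid $T$. Every nonempty word is the yield of an ordered tree of height at most $3|T|$ whose leaves are letters, and in which each inner node has either two children, or more children whose yields all have the same idempotent image.*

**Lemma 4.3 (Scaling).** *Consider an automaton with $n$ states, and let $d=9\cdot2^{n^2}$. There is a constant $C$ such that, for all $u\in\Sigma^+$, all $\theta\in(0,1]$, and all integers $K\geq1$, the word $u$ has a $\big(\theta,\,C(\theta|u|/K+K^d)\big)$-copy.*

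*Proof.* Dividing the weights by a constant, we assume $W\leq1$. We apply Theorem 4.2 to the monoid of types, which has at most $2^{n^2}$ elements. It suffices to find, by induction on $h$, constants $C_h$ such that every word $u$ with a tree of height at most $h$ has a $(\theta,C_hZ)$-copy for all $\theta$ and $K$, where
$$Z=\theta|u|/K+K^{3h}.$$

A letter is a $(\theta,1)$-copy of itself, which settles $h=0$. Let $h\geq1$, and let $u=u_1\cdots u_m$ be the factorization at the root. Put $C=C_{h-1}$ and $L=K^{3h-1}$. Below, the constants in $O(\cdot)$ depend only on $n$ and $C$.

By induction and concatenation, for every $\theta'\in(0,1]$,
$$\text{a product $s$ of at most $5K$ of the $u_i$ has a }\big(\theta',\,C(\theta'|s|+5L)/K\big)\text{-copy.}\tag{2}$$
This settles the case $m\leq5K$. So let $m>5K$. All $u_i$ then have the same idempotent type $E$.

*Step 1: cutting at short factors.* Write $m=(2r-1)K+m'$ with $0\leq m'<2K$. Divide the factors into $2r-1$ consecutive groups of $K$, and append the remaining $m'$ factors to the last group. Select a shortest factor in each even-numbered group. This gives
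$$u=s_1c_1s_2\cdots c_{r-1}s_r,\qquad \sum_j|c_j|\leq|u|/K,\tag{3}$$
where the $c_j$ are the selected factors. Each *segment* $s_j$ consists of between $K$ and $4K$ factors.

*Step 2: scaling the segments.* Put
$$\theta_j=\min\big(1,\max(\theta,L/|s_j|)\big),\qquad \ell_j=\theta_j|s_j|.$$
Then $\theta\leq\theta_j\leq1$ and $\ell_j\geq\min(|s_j|,L)\geq K$. Moreover, $\theta_j>\theta$ implies $\ell_j\leq L$, and $\theta_j<1$ implies $\ell_j\geq L$.

Each $s_j$ has a $(\theta_j,6C\ell_j/K)$-copy $v_j$. Indeed, we take $v_j=s_j$ if $\theta_j=1$, and we use (2) otherwise.

*Step 3: sampling the segments.* Segments with $\theta_j>\theta$ have not been shrunk enough, so we discard some of them. Write $p\sim q$ if both $(p,q)$ and $(q,p)$ belong to $E$. This is an equivalence relation on the states $p$ with $(p,p)\in E$. For each of its classes $Y$, let
$$g_Y(j)=\max_{p,q\in Y}M(s_j)[p,q].$$
Let $\mathcal G$ consist of these functions and the function $j\mapsto|s_j|$. It has at most $n+1$ members, and each $g\in\mathcal G$ satisfies $|g(j)|\leq|s_j|$.

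Set $\xi_1=\xi_r=1$. For $1<j<r$, independently set $\xi_j=1$ with probability $\theta/\theta_j$, and $\xi_j=0$ otherwise. Let $\alpha_j=\xi_j\theta_j-\theta$. If $\theta_j=\theta$, then $\alpha_j=0$. Otherwise $|\alpha_j|\leq\theta_j$ and $\ell_j\leq L$. In both cases,
$$|\alpha_j|\,|s_j|\leq L.\tag{4}$$

For $1<j<r$, the variable $\alpha_jg(j)$ has mean $0$. Its variance is $0$ if $\theta_j=\theta$, and at most $\theta\theta_j|s_j|^2\leq L\theta|s_j|$ otherwise. Put $R=\sqrt{(n+2)L\theta|u|}$. By Kolmogorov's maximal inequality, for each $g\in\mathcal G$, the probability that some partial sum of these variables reaches $R$ in absolute value is at most $1/(n+2)$. We can thus fix an outcome with
$$\Big|\sum_{j\in I}\alpha_jg(j)\Big|\leq2R\quad\text{for all }g\in\mathcal G\text{ and all intervals }I\subseteq\{2,\ldots,r-1\}.\tag{5}$$
We have $L\leq Z$. Also $R=O(Z)$, because $L\theta|u|=K^{3h}\cdot\theta|u|/K\leq Z^2$.

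Call $j$ *kept* if $\xi_j=1$. Let $e$ be a shortest nonempty word of type $E$. Its nonempty prefixes have distinct types, so $|e|\leq2^{n^2}$. Let $v$ consist of the kept words $v_j$, in order, with $e$ inserted between consecutive ones. The word $v$ has type $E$. We show that it is a $(\theta,O(Z))$-copy of $u$.

*Step 4: the length of $v$.* Let $\Lambda=\sum_j\xi_j\ell_j=\sum_j(\theta+\alpha_j)|s_j|$. By (3), (4), and (5),
$$\big|\Lambda-\theta|u|\big|\leq\theta|u|/K+2L+2R=O(Z).$$
In particular, $\Lambda/K=O(Z)$. Since $\ell_j\geq K$, the errors of the kept copies and the inserted words add up to at most
$$\sum_j\xi_j\big(6C\ell_j/K+|e|\big)\leq(6C+|e|)\Lambda/K=O(Z).\tag{6}$$
Therefore $\big||v|-\theta|u|\big|=O(Z)$.

*Step 5: the weights of $v$.* Let $(p,q)\in E$, and take a best path from $p$ to $q$ on $v$. For kept $j$, say that it crosses $v_j$ from $p_j$ to $q_j$.

We extend this notation to the discarded indices. If $j<j'$ are consecutive kept indices, then $(q_j,p_{j'})\in E=E^{n+2}$. A path of $n+2$ edges in $E$ repeats an inner state. By transitivity, there is thus a state $z$ with $(q_j,z),(z,z),(z,p_{j'})\in E$. Put $p_i=q_i=z$ for $j<i<j'$. Now
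$$p=p_1,\ q_1,\ p_2,\ q_2,\ \ldots,\ p_r,\ q_r=q\tag{7}$$
is a path in the graph $E$.

Call $j$ *internal* if $1<j<r$ and $p_j\sim q_j$. In that case put $G_j=g_Y(j)$, where $Y$ is the class of $p_j$. Otherwise put $G_j=M(s_j)[p_j,q_j]$. The path (7) never returns to a strongly connected component that it has left. Hence at most $n+1$ indices are not internal, and the internal indices of each class form an interval. By (4) and (5),
$$\sum_j\alpha_jG_j\leq2nR+(n+1)L=O(Z).\tag{8}$$
Since $M(s_j)[p_j,q_j]\leq G_j$, the choice of the $v_j$ together with (6) and (8) gives
$$M(v)[p,q]\leq\sum_j\xi_j\theta_jG_j+O(Z)\leq\theta\sum_jG_j+O(Z).$$

Finally, for each internal $j$, replace $(p_j,q_j)$ in (7) by a pair from the same class that attains $G_j$. By transitivity, the result is still a path in $E$ from $p$ to $q$. It yields a path on $u$ with weight $G_j$ on each $s_j$, and with weight at least $-|c_j|$ on each $c_j$. By (3), $\sum_jG_j\leq M(u)[p,q]+|u|/K$. Hence $M(v)[p,q]\leq\theta M(u)[p,q]+O(Z)$. ∎

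## 5. Approximating Bottom Values

The scaling lemma gives nearly optimal loops of polynomial length.

**Lemma 5.1.** *Fix an automaton and a set $S$ with $\beta_S<\infty$, and let $d$ be as in Lemma 4.3. For all sufficiently large integers $K$, there is an $S$-loop $v$ with $|v|\leq2K^{d+1}$ and $f_S(v)/|v|\leq\beta_S+O(1/K)$.*

*Proof.* Let $N=K^{d+1}$. Choose an $S$-loop $u$ with $f_S(u)/|u|\leq\beta_S+1/K$. Passing to a power, we may assume $|u|\geq N$. Lemma 4.3 with $\theta=N/|u|$ gives a $(\theta,\Delta)$-copy $v$, where $\Delta=2CN/K$. It is an $S$-loop because it has the type of $u$.

For $K\geq4C$ we have $N/2\leq|v|\leq2N$. Moreover,
$$f_S(v)\leq N\beta_S+N/K+\Delta\leq|v|\beta_S+W\Delta+N/K+\Delta.$$
Dividing by $|v|$ proves the claim. ∎

Such a loop can be guessed letter by letter, which gives our upper bound.

**Theorem 5.2.** *For every $\mathsf{LimSupAvg}$-automaton $\mathcal A$ and every finite word $u$, the real $\bot_{\mathcal A}(u)$ is approximable in space $O(k)$. The same holds for every finite joint spectral radius of integer max-plus matrices.*

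*Proof.* By Propositions 3.1 and 3.2, it suffices to approximate a finite $\beta_S$. By Lemma 5.1, there is an integer $a$ such that
$$b_k=\min\{f_S(v)/|v|\mid v\text{ is an $S$-loop with }|v|\leq2^{a(k+1)}\}$$
satisfies $\beta_S\leq b_k\leq\beta_S+2^{-k}$ for all $k$.

Given $1^k$ and an integer $z$ with $O(k)$ bits, the statement $2^kb_k<z$ can be verified in nondeterministic space $O(k)$. The machine guesses $v$ one letter at a time and stores only $|v|$ and $M(v)$, which are constantly many numbers of $O(k)$ bits. Nondeterministic linear space is closed under complement [Imm88, Sze88], so the statement $2^kb_k\geq z$ can be verified in space $O(k)$ too.

The approximating machine guesses $z$, verifies $z\leq2^kb_k<z+1$, and outputs $z$. Then $|z-2^k\beta_S|\leq1$. ∎

## 6. Realizing Bottom Values

We now go from machines to automata. We first turn an approximating machine into a counter machine that emits digits. Then we assign costs to arbitrary, possibly incorrect, descriptions of its computations. Finally, we compute these costs with a max-plus automaton.

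### 6.1. Digit Generators

A *generator* is a finite directed multigraph with an initial vertex and $r$ counters, which start at $0$. Each edge carries one instruction: $\mathsf{inc}_i$, $\mathsf{dec}_i$, or $\mathsf{zero}_i$ for a counter $i$, or $\mathsf{emit}_a$ for a digit $a\in\{-1,0,1\}$.

A *trace* is a path from the initial vertex. It is *legal* if it never executes $\mathsf{dec}_i$ when counter $i$ is zero, or $\mathsf{zero}_i$ when counter $i$ is positive. If a trace emits the digits $a_1,a_2,\ldots$, we write $x_k=\sum_{i\leq k}a_i2^{-i}$.

**Definition 6.1 (Generating a real).** Let $x\in[0,1]$, let $B\geq1$ be an integer, let $\mu\geq1$ be rational, and let $\nu\geq1$. A generator *generates $x$ with bounds $(B,\mu,\nu)$* if the following hold.

- **(G1)** Every legal trace that emits $k$ digits satisfies $|x-x_k|\leq2^{-k}$.
- **(G2)** After every finite legal trace that emits exactly $k$ digits, all counters are at most $B\mu^k$.
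- **(G3)** There is an infinite legal trace such that, for each $k\geq0$, at most $B\nu^k$ of its prefixes emit exactly $k$ digits.

**Example 6.2.** Take two counters. While the first is positive, decrement it, increment the second, and emit $0$. Then test the first for zero, increment the second, and emit $1$. Repeat with the roles of the counters exchanged. This generates
$$\tau=\sum_{j\geq1}2^{-j(j+1)/2},$$
which is irrational because its binary expansion is not eventually periodic. Each digit takes three steps, and the counters are at most $k+1$ while $k$ digits have been emitted. So $(3,\frac54,1)$ are valid bounds.

Our construction will need $\mu^2\nu<2$. We achieve this by spreading the memory over many small counters.

**Lemma 6.3.** *Let $x\in[0,1]$ be approximable simultaneously in space $O(k)$ and time $O(2^{ck})$, where $0<c<1$. Then $x$ is generated with some bounds $(B,\mu,\nu)$ satisfying $\mu^2\nu<2$.*

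*Proof.* We first describe a Turing machine that emits digits. In phase $k$, it stores $k$ and $x_k$, where $|x-x_k|\leq2^{-k}$. It runs the approximating machine on $1^{k+2}$, and blocks if that machine rejects or writes more symbols than a correct output can have. Upon acceptance, it holds a dyadic number $q$ with $|q-x|\leq2^{-k-2}$. It then emits

- $1$ if $q-x_k\geq2^{-k-2}$, in which case $0\leq x-x_k\leq2^{-k}$;
- $-1$ if $q-x_k\leq-2^{-k-2}$, in which case $-2^{-k}\leq x-x_k\leq0$;
- $0$ otherwise, in which case $|x-x_k|\leq2^{-k-1}$.

In each case $|x-x_{k+1}|\leq2^{-k-1}$, which gives (G1). Phase $k$ always uses space $O(k+1)$, and it can be completed in $O(2^{ck})$ steps.

Replace each tape by two binary stacks. Their heights in phase $k$ are at most $a(k+1)$, for a constant $a$. Choose a rational $\mu>1$ with $\mu^32^c<2$, and an integer $m$ with $2^{a/m}\leq\mu$. Distribute each stack cyclically over $m$ stacks, keeping its height modulo $m$ in the finite control. The new stacks have height at most $a(k+1)/m+1$.

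Store each new stack in a counter, as a binary number with a leading $1$. These numbers are $O(\mu^k)$. With a scratch counter, each stack operation is implemented by doubling or halving in $O(\mu^k)$ steps. Thus (G2) and (G3) hold with $\nu=2^c\mu$ and a suitable $B$. Finally, $\mu^2\nu=\mu^32^c<2$. ∎

### 6.2. Transcripts

Fix a generator of $x\in[0,1]$ with bounds satisfying $\mu^2\nu<2$, and put $\lambda=\mu/2$. Then
$$\tfrac12\leq\lambda<1\qquad\text{and}\qquad\lambda\mu\nu<1.$$

We describe a configuration by a vector $\mathbf v=(s,\sigma,y_1,\ldots,y_r)\in\mathbb N^{r+2}$. At a large scale $N$, after $k$ digits and with counter values $c_1,\ldots,c_r$, the intended vector has
$$s=N2^{-k},\qquad\sigma=N\lambda^k,\qquad y_i=c_i\sigma.\tag{9}$$
So $s$ is the worth of the latest digit, and $\sigma$ is the unit in which the counters are written.

Each edge $t$ acts on intended vectors by a linear map $L_t$:

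- $\mathsf{inc}_i$ adds $\sigma$ to $y_i$, and $\mathsf{dec}_i$ subtracts $\sigma$ from $y_i$;
- $\mathsf{zero}_i$ changes nothing;
- $\mathsf{emit}_a$ multiplies $s$ by $\frac12$ and all other coordinates by $\lambda$.

A *transcript* is a sequence $\mathbf v_0t_1\mathbf v_1\cdots t_m\mathbf v_m$, where $t_1\cdots t_m$ is a trace, legal or not, and the $\mathbf v_j=(s_j,\sigma_j,y_{j,1},\ldots,y_{j,r})$ are arbitrary vectors in $\mathbb N^{r+2}$. Its *scale* is $N=\sigma_0$. Its *local errors* are
$$\varepsilon_0=\|\mathbf v_0-(N,N,0,\ldots,0)\|_1,\qquad
\varepsilon_j=\|\mathbf v_j-L_{t_j}\mathbf v_{j-1}\|_1+\begin{cases}y_{j-1,i}&\text{if $t_j$ carries }\mathsf{zero}_i,\\0&\text{otherwise.}\end{cases}$$
Its *error* and its *payment* are
$$\mathit{Err}=\sum_{j=0}^m\varepsilon_j,\qquad \mathit{Pay}=s_m+\sum_{j\,:\,t_j\text{ carries }\mathsf{emit}_a}a\,s_j.$$

The next lemma is the key to the construction. A transcript can underpay only by a constant times its error, regardless of the length of the computation.

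**Lemma 6.4.** *Every transcript satisfies $\mathit{Pay}+(4B+3)\,\mathit{Err}\geq xN$.*

*Proof.* Let $k_j$ be the number of digits emitted by $t_1\cdots t_j$, and let $n=k_m$. By induction on $j$,
$$|s_j-N2^{-k_j}|\leq\sum_{l\leq j}\varepsilon_l\,2^{k_l-k_j}.$$
For fixed $l$, the emitting steps $j\geq l$ have distinct values $k_j\geq k_l$. Their coefficients $2^{k_l-k_j}$ therefore sum to at most $2$. Taking the term $s_m$ into account as well, we get
$$\mathit{Pay}\geq N(x_n+2^{-n})-3\,\mathit{Err}.\tag{10}$$
If the trace is legal, then $x_n+2^{-n}\geq x$ by (G1), and we are done.

Otherwise, let $t_{j+1}$ be the first illegal step, let $i$ be its counter, and let $k=k_j$. The first $k$ digits come from a legal trace, so
$$x_n+2^{-n}\geq x_k-2^{-k}\geq x-2\cdot2^{-k}.\tag{11}$$
We show that the illegal step forces $N2^{-k}\leq2B\cdot\mathit{Err}$. Together with (10) and (11), this proves the lemma.

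Let $c_0,\ldots,c_j$ be the successive values of counter $i$ along the legal part. By (G2), they are at most $b=B\mu^k$, and $b\geq1$. Put $D_l=y_{l,i}-c_l\sigma_l$, so that $|D_0|\leq\varepsilon_0$. If $\mathbf v_l$ were equal to $L_{t_l}\mathbf v_{l-1}$, then $D_l$ would be $D_{l-1}$ or $\lambda D_{l-1}$. Hence $|D_l|\leq|D_{l-1}|+b\varepsilon_l$. Writing $\varepsilon=\varepsilon_0+\cdots+\varepsilon_j$, we obtain
$$|y_{j,i}-c_j\sigma_j|\leq b\varepsilon.$$
In the same way, $\sigma_j\geq N\lambda^k-\varepsilon$.

There are two kinds of illegal steps.

- If $t_{j+1}$ carries $\mathsf{zero}_i$ and $c_j\geq1$, then $\varepsilon_{j+1}\geq y_{j,i}\geq\sigma_j-b\varepsilon$.
- If $t_{j+1}$ carries $\mathsf{dec}_i$ and $c_j=0$, then $\varepsilon_{j+1}\geq y_{j+1,i}-y_{j,i}+\sigma_j\geq\sigma_j-b\varepsilon$, because $y_{j+1,i}\geq0$.

In both cases,
$$N\lambda^k\leq\varepsilon_{j+1}+(b+1)\varepsilon\leq2B\mu^k\,\mathit{Err}.$$
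Dividing by $\mu^k$ gives $N2^{-k}\leq2B\cdot\mathit{Err}$. ∎

### 6.3. From Transcripts to Automata

It remains to write transcripts as words, and to tie their scale to their length.

**Lemma 6.5.** *If $x\in[0,1]$ is generated with bounds satisfying $\mu^2\nu<2$, then $x$ satisfies the statements of Proposition 3.2. The automata can be computed from the generator and rational bounds.*

*Proof.* The alphabet consists of the edges of the generator, one letter for each of the $r+2$ coordinates, and a padding letter. A *code* is a word $u=z_0t_1z_1\cdots t_mz_m$, where $t_1\cdots t_m$ is a trace and the blocks $z_j$ contain no edges. It describes the transcript in which $\mathbf v_j$ counts the coordinate letters of $z_j$.

Choose an even integer $P\geq4B+3$ such that $P\lambda$ is an integer, and an integer
$$H\geq\frac{B(3+rB)}{1-\lambda\mu\nu}.$$
For a code $u$, put $\ell=|u|+1$ and
$$F(u)=H\cdot(\mathit{Pay}+P\cdot\mathit{Err})+\max(0,\ell-HN).$$
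We verify statement (3) of Proposition 3.2.

*A max-plus automaton computes $F$.* Write each norm in $\mathit{Err}$ as the maximum of an inner product with a sign vector $\eta_j\in\{-1,1\}^{r+2}$. Write the last term of $F$ as the maximum of $\kappa(\ell-HN)$ over $\kappa\in\{0,1\}$. Then
$$F(u)=\max_{\kappa,\eta_0,\ldots,\eta_m}\Big(\kappa\ell+\sum_{j=0}^m\langle\mathbf w_j,\mathbf v_j\rangle\Big).$$
The vector $\mathbf w_j$ depends only on $\kappa$, $(t_j,\eta_j)$, and $(t_{j+1},\eta_{j+1})$, with a start marker in place of $t_0$ and an end marker in place of $(t_{m+1},\eta_{m+1})$. It is integral by the choice of $P$.

While reading $z_j$, the automaton stores $\kappa$ and these two pairs, having guessed the second. It checks each guessed edge or end marker against the input, and checks that the edges form a trace. A coordinate letter has weight $\kappa$ plus the corresponding entry of $\mathbf w_j$. Every other letter has weight $\kappa$, and the final weight is $\kappa$. The accepting paths on $u$ correspond exactly to the choices in the maximum.

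*Every code satisfies $F(u)\geq x\ell$.* By Lemma 6.4 and $0\leq x\leq1$,
$$F(u)\geq xHN+\max(0,\ell-HN)\geq x\ell.$$

*The ratio $F(u)/\ell$ comes arbitrarily close to $x$.* Follow the trace from (G3) up to its $n$th digit. Choose $N\geq1$ such that $N2^{-k}$ and $N\lambda^k$ are integers for all $k\leq n$, and use the intended vectors (9). Then $\mathit{Err}=0$ and
$$\mathit{Pay}=N(x_n+2^{-n})\leq N(x+2^{1-n}).$$
For $k\leq n$ we have $1\leq N2^{-k}\leq N\lambda^k$. By (G2) and (G3), a code without padding for this transcript thus satisfies
$$\ell=\sum_{j=0}^m(\|\mathbf v_j\|_1+1)\leq\sum_{k\geq0}B\nu^k\cdot N\lambda^k(3+rB\mu^k)\leq HN.$$
Pad it until $\ell=HN$. Then $F(u)/\ell=\mathit{Pay}/N\leq x+2^{1-n}$. ∎

We can now state the realization theorem.

**Theorem 6.6.** *Let $x\in\mathbb R$ be approximable simultaneously in space $O(k)$ and time $O(2^{ck})$, for some $c<1$. Then $x$ is the bottom value of a $\mathsf{LimSupAvg}$-automaton with integer weights, and the joint spectral radius of a finite set of matrices over $\mathbb Z\cup\{-\infty\}$.*

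*Proof.* We may assume $c>0$. The real $x-\lfloor x\rfloor$ is approximable within the same bounds. Apply Lemmas 6.3 and 6.5 to it, and then add $\lfloor x\rfloor$ to every weight. ∎

**Corollary 6.7.** *The conclusion of Theorem 6.6 holds for every real approximable in space $o(k)$, for every real algebraic number, and for $e$ and $\pi$.*

*Proof.* A shortest accepting computation repeats no configuration, so space $o(k)$ implies time $2^{o(k)}$. The other numbers are approximable in polynomial time and linear space. For an algebraic number, use bisection with exact evaluation of its minimal polynomial. For $e=\sum_j1/j!$ and $\pi=16\arctan\frac15-4\arctan\frac1{239}$, add $O(k)$ terms of the series using numbers of $O(k)$ bits. ∎

### 6.4. An Exact Characterization

Theorems 5.2 and 6.6 differ only in the time bound. A machine with linear space accepts within time $2^{O(k)}$, so the difference is the constant in the exponent. A larger base absorbs this constant. For a set $X$ of positive integers, let $\langle X\rangle_b=\sum_{n\in X}b^{-n}$.

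**Theorem 6.8.** *For every set $X$ of positive integers, the following statements are equivalent.*

1. *The language $\{1^n\mid n\in X\}$ is context-sensitive.*
2. *For all sufficiently large integers $b$, the real $\langle X\rangle_b$ is the bottom value of a $\mathsf{LimSupAvg}$-automaton with integer weights.*
3. *For some integer $b\geq3$, the real $\langle X\rangle_b$ is the bottom value of a $\mathsf{LimSupAvg}$-automaton.*

*Proof.* The context-sensitive languages are those accepted in nondeterministic linear space [Kur64], and they are closed under complement [Imm88, Sze88]. The implication (2)⇒(3) is immediate.

(1)⇒(2). Both $n\in X$ and $n\notin X$ can be verified in space $O(n)$, and hence in at most $a^n$ steps for some constant $a\geq2$. Let $b\geq a^3$. On input $1^k$, take the least $m$ with $b^m\geq2^{k+1}$. Guess and verify the membership status of each $n\leq m$, and output an integer nearest to
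$$2^k\sum_{n\in X,\,n\leq m}b^{-n}.$$
The omitted tail and the rounding each contribute an error of at most $\frac12$. The space is $O(k)$. Since $a^m=O(2^{k/3})$, the time is $O(2^{k/2})$. So Theorem 6.6 applies.

(3)⇒(1). Given $n$, let $I=\sum_{j\in X,\,j\leq n}b^{n-j}$. Then $n\in X$ iff $I\equiv1\pmod b$. Since $b\geq3$, we have $I\leq b^n\langle X\rangle_b\leq I+\frac12$. By Theorem 5.2, a nondeterministic machine with space $O(n)$ obtains a dyadic number $q$ within $b^{-n}/8$ of $\langle X\rangle_b$. It then computes $I=\lfloor b^nq+\frac14\rfloor$. ∎

In particular, not every computable real is a bottom value, because some decidable unary languages are not context-sensitive.

## 7. Co-Safety and Co-Liveness of LimSupAvg-Automata

We return to the questions left open in [BHMS25]. We first show that irrational values are the only obstacle to expressing a co-safety closure by an automaton.

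**Proposition 7.1.** *The co-safety closure of a $\mathsf{LimSupAvg}$-automaton takes finitely many values, each approximable in space $O(k)$. It is expressible by a standard automaton iff all these values are rational, and then a deterministic $\mathsf{Sup}$-automaton suffices.*

*Proof.* By Proposition 3.1, $\bot_{\mathcal A}(u)$ depends only on $S=\{\iota\}\cdot u$. Denote it by $b(S)$. It is nondecreasing along the prefixes of a word $w$, so the closure maps $w$ to $b(S)$ for any set $S$ that recurs along $w$. The values of the closure are therefore the numbers $b(S)$ for the reachable sets $S$ that have an $S$-loop. Theorem 5.2 applies to each of them.

Each of these values is taken on a lasso word, so it is rational if a standard automaton expresses the closure. Conversely, suppose that all are rational. In the subset automaton, give a transition into $S$ the weight $b(S)$ if there is an $S$-loop, and $-W$ otherwise. This $\mathsf{Sup}$-automaton expresses the closure. ∎

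Every property is the maximum of its co-safety closure and a co-live property [BHMS25]. When the closure is not an automaton, one might hope to use a smaller co-safe automaton instead. This fails too, even if the co-live part is an arbitrary property.

**Theorem 7.2.** *Consider the following conditions on a $\mathsf{LimSupAvg}$-automaton $\mathcal A$ with integer weights.*

1. *The co-safety closure of $\mathcal A$ is expressible by a standard automaton.*
2. *$\mathcal A=\max(\mathcal B,\varPsi)$ for a co-safe standard automaton $\mathcal B$ and a co-live property $\varPsi$.*
3. *$\mathcal A$ is co-live.*

*Some automaton satisfies none of these conditions, and each of them is undecidable.*

*Proof.* Let $x\geq0$ satisfy the statements of Proposition 3.2. Take an automaton $\mathcal C$ with integer weights and $\bot_{\mathcal C}(u)=x$ for all $u$. Duplicating a letter if necessary, we assume that it has at least two letters, and we fix one letter $a$. Let $\mathcal A_x$ continue as $\mathcal C$ if the first letter is $a$, and enter a sink of weight $0$ otherwise. Its co-safety closure is $x$ on $a\Sigma^\omega$ and $0$ elsewhere.

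If $x=0$, the closure is the constant $0=\bot_{\mathcal A_x}$. Then $\mathcal A_x$ is co-live and equals $\max(0,\mathcal A_x)$, so all three conditions hold.

Suppose that $x$ is irrational. Condition (1) fails by Proposition 7.1. Assume towards a contradiction that (2) holds. Since $\mathcal B$ is co-safe and $\mathcal B\leq\mathcal A_x$,
$$\mathcal B=\mathit{CoSafetyCl}(\mathcal B)\leq\mathit{CoSafetyCl}(\mathcal A_x)\leq x.$$
The top value of $\mathcal B$ is rational, so $\mathcal B<x$ everywhere. On $a\Sigma^\omega$ we have $\mathcal A_x\geq x$, and hence $\varPsi=\mathcal A_x$ there. Elsewhere $\varPsi\leq0$. By Proposition 3.1, some $w\in a\Sigma^\omega$ has $\mathcal A_x(w)=x$. Then
$$\mathit{CoSafetyCl}(\varPsi)(w)=x=\varPsi(w)>\bot_\varPsi,$$
which contradicts the co-liveness of $\varPsi$. So (2) fails. Condition (3) fails as well, since it would give (2) with $\mathcal B=0$. By Corollary 6.7, the automaton $\mathcal A_\pi$ thus satisfies none of the conditions.

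For undecidability, take a deterministic two-counter machine started with empty counters. Whether it halts is undecidable [Min67]. Build a generator that simulates it and emits $0$ after each step. If the machine halts, the generator continues as in Example 6.2, on two fresh counters. It generates $x=0$ if the machine runs forever, and the irrational number $x=2^{-t}\tau$ if the machine halts after $t$ steps. In both cases $(3,\frac54,1)$ are valid bounds, and $(\frac54)^2<2$. By Lemma 6.5, we can compute $\mathcal A_x$ from the machine. Each of the three conditions holds iff the machine does not halt. ∎

## 8. Conclusions

The top value of a $\mathsf{LimSupAvg}$-automaton is the mean weight of a cycle. Its bottom value can be any real algebraic number or $\pi$, and its digits in a suitable base can spell out any unary context-sensitive language. It is nevertheless always approximable in nondeterministic linear space. This answers the rationality question for max-plus joint spectral radii in the negative. It also shows that the closure and decomposition constructions of [BHMS25] have no duals for these automata.

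We leave open whether every real approximable in nondeterministic space $O(k)$ is itself a bottom value, without a change of base. We also do not know the smallest number of states for which a bottom value can be irrational. Finally, our results do not address the bottom values of $\mathsf{LimInfAvg}$- or $\mathsf{DSum}$-automata.

## References

- [ABK11] S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? *ATVA*, 2011.
- [BHMS25] U. Boker, T. A. Henzinger, N. Mazzocchi, N. E. Saraç. Safety and liveness of quantitative properties and automata. *Logical Methods in Computer Science* 21(2), 2025. arXiv:2307.06016.
- [CD13] T. Colcombet, L. Daviaud. Approximate comparison of distance automata. *STACS*, 2013.
- [CDH10] K. Chatterjee, L. Doyen, T. A. Henzinger. Quantitative languages. *ACM Transactions on Computational Logic* 11(4), 2010.
- [DDGRT10] A. Degorre, L. Doyen, R. Gentilini, J.-F. Raskin, S. Toruńczyk. Energy and mean-payoff games with imperfect information. *CSL*, 2010.
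- [DGM17] L. Daviaud, P. Guillon, G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. *MFCS*, 2017. arXiv:1612.02647.
- [HM10] M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics* 171(3), 2010.
- [Imm88] N. Immerman. Nondeterministic space is closed under complementation. *SIAM Journal on Computing* 17(5), 1988.
- [Kuf08] M. Kufleitner. The height of factorization forests. *MFCS*, 2008.
- [Kur64] S.-Y. Kuroda. Classes of languages and linear-bounded automata. *Information and Control* 7(2), 1964.
- [Min67] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- [MO20] J. Michaliszyn, J. Otop. Non-deterministic weighted automata evaluated over Markov chains. *Journal of Computer and System Sciences* 108, 2020.
- [Sim90] I. Simon. Factorization forests of finite height. *Theoretical Computer Science* 72(1), 1990.
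- [Sze88] R. Szelepcsényi. The method of forced enumeration for nondeterministic automata. *Acta Informatica* 26(3), 1988.
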